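\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sr}{\mathrm{stab},\infty}
\newcommand{\am}{\mathrm{a}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Optimal chain rules for quantum channels below order one}
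\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chain rule bounds how much the divergence of two states can grow when they pass through two different channels. For sandwiched R\'enyi divergences of order $\alpha>1$, Berta and Tomamichel bounded the growth by the regularized channel divergence of order $\alpha$, and left lower orders open. For finite-dimensional channels we prove the rule for $\alpha\in[1/2,1)$, with a channel term of order $\alpha/(2\alpha-1)$, and show that this order cannot be lowered. More generally, for every $\alpha$-$z$ R\'enyi divergence with $0<\alpha<1$ and $\max\{\alpha,1-\alpha\}\le z<\infty$, and every pair of completely positive maps, we determine the best constant in the chain rule with a reference system. It is a minimum, over pairs of auxiliary maps, of a weighted sum of two regularized sandwiched divergences of orders above one. We also find all triples of orders in $[1/2,\infty]$ for which a regularized sandwiched chain rule holds, and answer a question of Berta and Tomamichel at order one.
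\end{abstract}


\section{Introduction}

The R\'enyi divergence of order $\alpha$ of two probability distributions is $D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}$. At every order $\alpha>0$ it satisfies
\begin{align}\label{eq:classical}
D_\alpha(P_{XY}\|Q_{XY})\le D_\alpha(P_X\|Q_X)+\max_xD_\alpha(P_{Y|X=x}\|Q_{Y|X=x})\,.
\end{align}
This chain rule limits what one use of a channel can contribute to an adaptive discrimination strategy.

Above order one the quantum counterpart is known. Berta and Tomamichel \cite[Corollary 5]{BT22} proved for the sandwiched R\'enyi divergence that
\begin{align}\label{eq:BT}
\tD_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)\le\tD_\alpha(\rho\|\sigma)+\tD^\infty_\alpha(\cE\|\cF)\qquad\text{for }\alpha\in(1,\infty]\,.
\end{align}
Here $\rho,\sigma$ are states, $\cE,\cF$ are tensor-stable positive maps, not necessarily trace preserving, and $\tD_\alpha^\infty$ is the regularized channel divergence. The version with a reference system is due to Fawzi and Fawzi, who also showed that its channel term is the best possible constant \cite{FF21}. The rule at order one is due to Fang, Fawzi, Renner and Sutter \cite{FFRS20}. More recently, the channel term with a reference system was shown to be continuous at order one \cite{GJL26,WY26,SS26,ZW26}.

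Below order one there are chain rules whose input term is the geometric R\'enyi divergence \cite{KW21}, \cite[Proposition 3]{BT22}. That term is the largest quantum R\'enyi divergence, and it is infinite for any two distinct pure states. How to continue Eq.~\eqref{eq:BT} to this range was left open in \cite{BT22}. The separations between adaptive and parallel discrimination in \cite{HHLW10,SHW22} indicate that the inequality has to change.

We show how it changes. For quantum channels, and more generally for tensor-stable positive maps with $\cE$ trace preserving,
\begin{align}\label{eq:intro}
\tD_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)\le\tD_\alpha(\rho\|\sigma)+\tD^\infty_{\frac{\alpha}{2\alpha-1}}(\cE\|\cF)\qquad\text{for }\alpha\in[1/2,1)\,.
\end{align}
The Petz divergence of order $\alpha\in(0,1)$ satisfies the same rule with the channel term $\tD^\infty_{1/\alpha}$. Neither order can be lowered. Both inequalities belong to a family of chain rules for the $\alpha$-$z$ divergences, indexed by pairs of auxiliary maps (Theorem \ref{thm:chain}). Our main result, Theorem \ref{thm:optimal}, says that for completely positive maps with a reference system this family always contains the optimal rule. It thus gives a formula for the amortized channel divergence below order one.

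The proof of the inequalities combines Eq.~\eqref{eq:BT} with the variational proof of data processing \cite{Zhang20,Kato23,HJ24}. The proof of optimality is a Hahn--Banach argument, and it uses an operator inequality that Schmitt and Sutter introduced for orders above one \cite{SS26}. The condition that we impose on the auxiliary maps comes from work on perfect discrimination \cite{DFY09,YZ21}.

Section \ref{sec:methods} fixes the notation and collects three lemmas. Section \ref{sec:main} contains the chain rules and the proofs of their optimality, except for one example that is deferred to the appendix. Section \ref{sec:applications} draws consequences for channel discrimination, and Section \ref{sec:outlook} lists open problems.


\section{Notation and methods}\label{sec:methods}

All spaces are finite-dimensional and logarithms are binary. We write $\preceq$ for the L\"owner order and $\|\cdot\|_r$ for the Schatten norms. Negative powers are taken on the support, and $\tau\ll\sigma$ denotes inclusion of supports. Maps go from a system $A$ to a system $B$, and $\cE^\dagger$ is the adjoint of $\cE$. A map is tensor-stable positive if all of its tensor powers are positive. Channels are completely positive and trace preserving. Identity operators and identity maps on other systems are usually omitted.

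For $\tau,\sigma\succeq0$ the sandwiched divergence is $\tD_\gamma(\tau\|\sigma)=\frac1{\gamma-1}\log\tQ_\gamma(\tau\|\sigma)$, where $\tQ_\gamma(\tau\|\sigma)=\Tr\big[(\sigma^{\frac{1-\gamma}{2\gamma}}\tau\sigma^{\frac{1-\gamma}{2\gamma}})^\gamma\big]$. The orders $1$ (for states) and $\infty$ are defined by limits, and for $\gamma\ge1$ the value is $+\infty$ unless $\tau\ll\sigma$. As in \cite{BT22}, we do not normalize by $\Tr\tau$. For $\gamma\in(1,\infty]$, $t=1-1/\gamma$, $\tau\ll\sigma$ and $\lambda>0$ we therefore have
\begin{align}\label{eq:scaling}
2^{t\tD_\gamma(\tau\|\sigma)}=\big\|\sigma^{-t/2}\tau\sigma^{-t/2}\big\|_\gamma\,,\qquad
\tD_\gamma(\lambda\tau\|\sigma)=\tD_\gamma(\tau\|\sigma)+\tfrac1t\log\lambda\,.
\end{align}
We use the following standard facts \cite{Tom16}. For $\gamma\ge1/2$ the divergence $\tD_\gamma$ is additive, obeys data processing, and is non-increasing in $\sigma$. It is non-decreasing in $\tau$ for $\gamma>1$, and on states it is non-decreasing in $\gamma$. The pinching $P_\sigma$ by the spectral projectors of $\sigma$ satisfies $\tau\preceq|\spec(\sigma)|\,P_\sigma(\tau)$, and $|\spec(\sigma^{\otimes n})|$ is at most polynomial in $n$ \cite{Hay02}.

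The regularized channel divergences, without and with a reference system $R$, are
\begin{align}
\tD_\gamma^\infty(\cE\|\cF)&=\sup_n\sup_{\omega_{A^n}}\frac1n\tD_\gamma\big(\cE^{\otimes n}(\omega)\big\|\cF^{\otimes n}(\omega)\big)\,,\\
\tD_\gamma^{\sr}(\cE\|\cF)&=\sup_n\sup_{\omega_{A^nR}}\frac1n\tD_\gamma\big(\cE^{\otimes n}(\omega)\big\|\cF^{\otimes n}(\omega)\big)\,.
\end{align}
The inner suprema are over states, and the second definition is used for completely positive maps. By superadditivity the suprema over $n$ are also limits.

We call $(\alpha,z)$ \emph{admissible} if $0<\alpha<1$ and $\max\{\alpha,1-\alpha\}\le z<\infty$. Below order one, this is the range in which the $\alpha$-$z$ divergence of \cite{AD15} obeys data processing \cite{Zhang20}. For an admissible pair we set, throughout the paper,
\begin{align}\label{eq:parameters}
u=\frac\alpha z\,,\qquad v=\frac{1-\alpha}{z}\,,\qquad p=\frac1{1-u}=\frac{z}{z-\alpha}\,,\qquad q=\frac1{1-v}=\frac{z}{z+\alpha-1}\,.
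\end{align}
Thus $u,v\in(0,1]$, $u+v=1/z$ and $p,q\in(1,\infty]$. The $\alpha$-$z$ divergence is
\begin{align}
D_{\alpha,z}(\rho\|\sigma)=-\frac1v\log\Phi(\rho,\sigma)\qquad\text{with}\qquad\Phi(\rho,\sigma)=\big\|\rho^{u/2}\sigma^{v/2}\big\|_{2z}^2\,.
\end{align}
It is the sandwiched divergence for $z=\alpha$ and the Petz divergence for $z=1$. For two pure states, $\Phi$ is the squared overlap.

For $t\in(0,1]$ and $X,\sigma\succeq0$ we use the weighted norm
\begin{align}\label{eq:ALT}
N_t(X|\sigma)=\big\|\sigma^{t/2}X\sigma^{t/2}\big\|_{1/t}=\big\|X^{1/2}\sigma^tX^{1/2}\big\|_{1/t}\le\big(\Tr[\sigma X^{1/t}]\big)^t\,,
\end{align}
where the bound is the Araki--Lieb--Thirring inequality. The two expressions show that $N_t$ is non-decreasing in both arguments. The first lemma is the product form of Zhang's variational formula.

\begin{lemma}[\cite{Zhang20}]\label{lem:variational}
Let $(\alpha,z)$ be admissible and $\rho,\sigma\succeq0$. Then
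\begin{align}
\Phi(\rho,\sigma)=\inf_{X\succ0}N_u(X^{-1}|\rho)\,N_v(X|\sigma)\,.
\end{align}
\end{lemma}

\begin{proof}
H\"older's inequality for the product of $\rho^{u/2}X^{-1/2}$ and $X^{1/2}\sigma^{v/2}$ gives ``$\le$''. For $\rho,\sigma\succ0$ put $S=\sigma^{v/2}\rho^u\sigma^{v/2}$ and $X=\sigma^{-v/2}S^{1-\alpha}\sigma^{-v/2}$. The two factors are then $(\Tr S^z)^u$ and $(\Tr S^z)^v$, with product $\Phi(\rho,\sigma)$. In general, monotonicity bounds the infimum by $\Phi(\rho+\epsilon1,\sigma+\epsilon1)$, and we let $\epsilon\to0$.
\end{proof}

The second lemma is Eq.~\eqref{eq:BT} in the Heisenberg picture.

\begin{lemma}\label{lem:dual}
Let $\cG,\cF$ be tensor-stable positive maps, $\gamma\in(1,\infty]$ and $t=1-1/\gamma$. If $d=\tD^\infty_\gamma(\cG\|\cF)$ is finite, then for every state $\sigma$ and every $X\succeq0$,
\begin{align}
N_t\big(\cG^\dagger(X)\big|\sigma\big)\le2^{td}\,N_t\big(X\big|\cF(\sigma)\big)\,.
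\end{align}
\end{lemma}

\begin{proof}
By duality of Schatten norms, the left side equals $\Tr[\cG(\tau)X]$ for some $\tau=\sigma^{t/2}w\sigma^{t/2}$ with $w\succeq0$ and $\|w\|_\gamma\le1$. We may assume $\tau\neq0$. Eq.~\eqref{eq:scaling} gives $\tD_\gamma(\tau\|\sigma)\le0$, and it shows that Eq.~\eqref{eq:BT} also holds for an unnormalized first argument. Hence $\tD_\gamma(\cG(\tau)\|\cF(\sigma))\le d$, and in particular $\cG(\tau)\ll\cF(\sigma)$. H\"older's inequality now yields
\begin{align*}
\Tr[\cG(\tau)X]\le\big\|\cF(\sigma)^{-t/2}\cG(\tau)\cF(\sigma)^{-t/2}\big\|_\gamma\,N_t\big(X\big|\cF(\sigma)\big)\le2^{td}N_t\big(X\big|\cF(\sigma)\big)\,.
\end{align*}
\end{proof}

We call a pair of positive maps $(\cG_1,\cG_2)$ \emph{reciprocal} if
\begin{align}\label{eq:reciprocal}
\begin{pmatrix}\cG_1^\dagger(X^{-1})&1\\1&\cG_2^\dagger(X)\end{pmatrix}\succeq0\qquad\text{for all }X\succ0\,.
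\end{align}
Equivalently, $\cG_2^\dagger(X)\succ0$ and $\cG_2^\dagger(X)^{-1}\preceq\cG_1^\dagger(X^{-1})$. Let $\cK$ be the set of pairs of completely positive maps from $A$ to $B$ that can be written as
\begin{align}\label{eq:K}
\cG_1(\cdot)=\sum_kV_k(\cdot)V_k^\dagger\,,\qquad\cG_2(\cdot)=\sum_kW_k(\cdot)W_k^\dagger\qquad\text{with}\qquad\sum_kV_k^\dagger W_k=1\,.
\end{align}
These maps need not preserve the trace.

\begin{lemma}\label{lem:reciprocal}
If $\cG$ is positive and trace preserving, then $(\cG,\cG)$ is reciprocal. Every pair in $\cK$ is reciprocal, and remains so after tensoring both maps with an identity map.
\end{lemma}

\begin{proof}
The first claim is Choi's inequality \cite{Choi74}. For the spectral decomposition $X=\sum_ix_i\Pi_i$, the matrix in Eq.~\eqref{eq:reciprocal} is $\sum_i\left(\begin{smallmatrix}1/x_i&1\\1&x_i\end{smallmatrix}\right)\otimes\cG^\dagger(\Pi_i)\succeq0$. For a pair in $\cK$ the matrix is $\sum_kS_k^\dagger S_k$, with the rows $S_k=(X^{-1/2}V_k,\;X^{1/2}W_k)$. Finally, Eq.~\eqref{eq:K} is preserved by tensoring with an identity.
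\end{proof}


\section{Main results}\label{sec:main}

Every reciprocal pair of tensor-stable positive maps gives a chain rule below order one.

\begin{theorem}\label{thm:chain}
Let $(\alpha,z)$ be admissible, with $p,q$ as in Eq.~\eqref{eq:parameters}. Let $\cE,\cF,\cG_1,\cG_2$ be tensor-stable positive maps such that $(\cG_1,\cG_2)$ is reciprocal. Then, for all states $\rho,\sigma$,
\begin{align}\label{eq:chain}
D_{\alpha,z}\big(\cE(\rho)\big\|\cF(\sigma)\big)\le D_{\alpha,z}(\rho\|\sigma)+\frac{\alpha}{1-\alpha}\tD_p^\infty(\cG_1\|\cE)+\tD_q^\infty(\cG_2\|\cF)\,.
\end{align}
\end{theorem}

\begin{proof}
Call the two channel divergences $d_1$ and $d_2$. Reciprocal maps are nonzero, so $d_i>-\infty$, and we may assume $d_i<+\infty$. Let $X\succ0$. We apply Lemma \ref{lem:variational} with the operator $\cG_2^\dagger(X)$, then reciprocity, and then Lemma \ref{lem:dual} twice:
\begin{align}
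\Phi(\rho,\sigma)&\le N_u\big(\cG_2^\dagger(X)^{-1}\big|\rho\big)\,N_v\big(\cG_2^\dagger(X)\big|\sigma\big)\\
&\le N_u\big(\cG_1^\dagger(X^{-1})\big|\rho\big)\,N_v\big(\cG_2^\dagger(X)\big|\sigma\big)\\
&\le2^{ud_1+vd_2}\,N_u\big(X^{-1}\big|\cE(\rho)\big)\,N_v\big(X\big|\cF(\sigma)\big)\,.
\end{align}
The infimum over $X$ gives $\Phi(\rho,\sigma)\le2^{ud_1+vd_2}\Phi(\cE(\rho),\cF(\sigma))$. This is the claim, since $u/v=\alpha/(1-\alpha)$.
\end{proof}

When all four maps equal one trace preserving map, the argument reduces to the variational proof of data processing \cite{Kato23,HJ24}. If only $\cE$ is trace preserving, we can still choose $\cG_1=\cG_2=\cE$, and the first channel term vanishes.

\begin{corollary}\label{cor:dual}
Let $(\alpha,z)$ be admissible, and let $\cE,\cF$ be tensor-stable positive maps with $\cE$ trace preserving. Then, for all states $\rho,\sigma$,
\begin{align}
D_{\alpha,z}\big(\cE(\rho)\big\|\cF(\sigma)\big)\le D_{\alpha,z}(\rho\|\sigma)+\tD_q^\infty(\cE\|\cF)\,.
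\end{align}
Here $q=\alpha/(2\alpha-1)$ for the sandwiched divergence and $q=1/\alpha$ for the Petz divergence.
\end{corollary}

This proves Eq.~\eqref{eq:intro}. Like Eq.~\eqref{eq:BT}, it needs no reference system. Compared with \cite[Proposition 3]{BT22}, the geometric input term is replaced by the divergence used at the output, so the rule can be iterated. The price is a regularized channel term of higher order.

We now show that Theorem \ref{thm:chain} loses nothing for completely positive maps with a reference system. The best constant in such a chain rule is the amortized divergence \cite{WBHK20}
\begin{align}
D^{\am}_{\alpha,z}(\cE\|\cF)=\sup_{\rho_{AR},\sigma_{AR}}\Big\{D_{\alpha,z}\big(\cE(\rho)\big\|\cF(\sigma)\big)-D_{\alpha,z}(\rho\|\sigma)\Big\}\,,
\end{align}
where $R$ has arbitrary finite dimension and the states satisfy $D_{\alpha,z}(\rho\|\sigma)<\infty$. We also consider parallel uses on two non-orthogonal pure states $\phi,\psi$ of $A^nR$:
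\begin{align}
D^{\mathrm{pure}}_{\alpha,z}(\cE\|\cF)=\sup_n\sup_{\phi,\psi}\frac1n\Big\{D_{\alpha,z}\big(\cE^{\otimes n}(\phi)\big\|\cF^{\otimes n}(\psi)\big)-D_{\alpha,z}(\phi\|\psi)\Big\}\,.
\end{align}

\begin{theorem}\label{thm:optimal}
Let $(\alpha,z)$ be admissible and let $\cE,\cF$ be completely positive. Then
\begin{align}\label{eq:optimal}
D^{\am}_{\alpha,z}(\cE\|\cF)=D^{\mathrm{pure}}_{\alpha,z}(\cE\|\cF)=\min_{(\cG_1,\cG_2)\in\cK}\Big\{\frac{\alpha}{1-\alpha}\tD_p^{\sr}(\cG_1\|\cE)+\tD_q^{\sr}(\cG_2\|\cF)\Big\}\,,
\end{align}
where the common value may be $+\infty$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:chain} and Lemma \ref{lem:reciprocal} to the maps tensored with the identity on $R$. This bounds $D^{\am}_{\alpha,z}$ by the value of every pair in $\cK$. By homogeneity, the inequality $\Phi(\cE(\rho),\cF(\sigma))\ge2^{-vD^{\am}_{\alpha,z}}\Phi(\rho,\sigma)$ holds for all $\rho,\sigma\succeq0$ on $AR$. Applying it to one tensor factor at a time gives $D^{\mathrm{pure}}_{\alpha,z}\le D^{\am}_{\alpha,z}$.

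It remains to find a pair in $\cK$ of value at most $D^{\mathrm{pure}}_{\alpha,z}$, and we may assume that this number is finite. Put $\kappa=2^{-vD^{\mathrm{pure}}_{\alpha,z}}\in(0,\infty)$. For all $n$ and all pure states,
\begin{align}\label{eq:kappa}
\Phi\big(\cE^{\otimes n}(\phi),\cF^{\otimes n}(\psi)\big)\ge\kappa^n|\langle\phi|\psi\rangle|^2\,.
\end{align}

Let $A'$ be a copy of $A$, let $\ket\Gamma=\sum_i\ket i_A\ket i_{A'}$, and let $J_\cG=\cG(\proj\Gamma)$ denote the Choi operator on $BA'$. Every vector of $AR$ has the form $\ket L=(1\otimes L)\ket\Gamma$ for a unique $L:A'\to R$. For $Y$ on $BR$ we have
\begin{align}\label{eq:choi}
\Tr\big[J_\cG\,L^\dagger YL\big]=\bra L\cG^\dagger(Y)\ket L\,.
\end{align}
For $\Omega_1,\Omega_2$ on $BA'$ and $T$ on $A'$ we abbreviate
\begin{align}
[\Omega_1,T,\Omega_2]=\begin{pmatrix}\Omega_1&1_B\otimes T\\1_B\otimes T^\dagger&\Omega_2\end{pmatrix}.
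\end{align}
The same notation is used for $n$ copies.

\emph{Step 1: two pure inputs.} For $i=1,2$ let $\ket{L_i}$ be a unit vector of $A^nR_i$, and let $Y_i\succeq0$ act on $B^nR_i$. We claim that $[L_1^\dagger Y_1L_1,T,L_2^\dagger Y_2L_2]\succeq0$ implies
\begin{align}\label{eq:step1}
\kappa^n|\Tr T|^2\le\bra{L_1}(\cE^\dagger)^{\otimes n}(Y_1^{1/u})\ket{L_1}^u\;\bra{L_2}(\cF^\dagger)^{\otimes n}(Y_2^{1/v})\ket{L_2}^v\,.
\end{align}
Positivity of the block matrix means that $1\otimes T=L_1^\dagger Y_1^{1/2}KY_2^{1/2}L_2$ for a contraction $K$. Let $L_i^+$ be the Moore--Penrose inverse of $L_i$, let $\Pi_i=L_iL_i^+$ project onto its range, and define $M=(L_1^+)^\dagger TL_2^+:R_2\to R_1$. Then
\begin{align}\label{eq:M}
1\otimes M=\Pi_1Y_1^{1/2}KY_2^{1/2}\Pi_2\qquad\text{and}\qquad L_1^\dagger ML_2=T\,.
\end{align}
Choose $\epsilon>0$ with $\epsilon\|M\|_\infty\le1$. Define isometries $U_i:R_i\to R_1\oplus R_2$ by
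\begin{align}
U_1x=(x,0)\,,\qquad U_2y=\big(\epsilon My,\,(1-\epsilon^2M^\dagger M)^{1/2}y\big)\,,
\end{align}
so that $U_1^\dagger U_2=\epsilon M$. (Related pairs of probes appear in \cite{DFY09,VN26}.) The unit vectors $U_1\ket{L_1}$ and $U_2\ket{L_2}$ have overlap $\epsilon\Tr T$. Their outputs are $U_1\rho'U_1^\dagger$ and $U_2\sigma'U_2^\dagger$, where $\rho'=\cE^{\otimes n}(\proj{L_1})$ and $\sigma'=\cF^{\otimes n}(\proj{L_2})$. Since $\rho'\Pi_1=\rho'$ and $\Pi_2\sigma'=\sigma'$, Eqs.~\eqref{eq:kappa} and \eqref{eq:M} and H\"older's inequality give
\begin{align}
\kappa^n|\Tr T|^2\le\big\|\rho'^{u/2}M\sigma'^{v/2}\big\|_{2z}^2=\big\|\rho'^{u/2}Y_1^{1/2}KY_2^{1/2}\sigma'^{v/2}\big\|_{2z}^2\le N_u(Y_1|\rho')\,N_v(Y_2|\sigma')\,.
\end{align}
The bound in Eq.~\eqref{eq:ALT} turns this into Eq.~\eqref{eq:step1}.

\emph{Step 2: moving the powers inside the expectations.} Define
\begin{align}
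\cC_1=\Big\{\big(L^\dagger YL,\ \bra L\big(\cE^\dagger(Y^{1/u})\big)^u\ket L\big)\Big\}\,,\qquad
\cC_2=\Big\{\big(L^\dagger YL,\ \bra L\big(\cF^\dagger(Y^{1/v})\big)^v\ket L\big)\Big\}\,,
\end{align}
where $R$, $L:A'\to R$ and $Y\succeq0$ on $BR$ are arbitrary. Rescaling $L$ and taking direct sums of reference systems shows that both sets are convex cones. Each contains $(0,0)$ and a pair with first entry $1_{BA'}$. We claim that
\begin{align}\label{eq:step2}
(\Omega_i,s_i)\in\cC_i\ \text{ and }\ [\Omega_1,T,\Omega_2]\succeq0\qquad\Longrightarrow\qquad\kappa|\Tr T|^2\le s_1s_2\,.
\end{align}
We may assume $T\ne0$, so that $\Omega_1,\Omega_2\neq0$. Let $(\Omega_1,s_1)$ come from $(L,Y)$, and put $Z=\cE^\dagger(Y^{1/u})$. Projecting onto the eigenspaces of $Z^{\otimes n}$ gives
\begin{align}
\ket L^{\otimes n}=\sum_{j=1}^m\sqrt{w_j}\,\ket{L^{(j)}}\,,\qquad\sum_jw_j\lambda_j^u=s_1^n\,,
\end{align}
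where $\ket{L^{(j)}}$ is a unit eigenvector with eigenvalue $\lambda_j$, and $m\le|\spec(Z^{\otimes n})|$. Add a register for $j$ to the reference and set
\begin{align}
L_1=\frac1{\sqrt m}\sum_jL^{(j)}\otimes\ket j\,,\qquad Y_1=m^2\sum_jw_j\,Y^{\otimes n}\otimes\proj j\,.
\end{align}
Then $\ket{L_1}$ is a unit vector. The inequality $(\sum_jS_j)^\dagger(\sum_jS_j)\preceq m\sum_jS_j^\dagger S_j$ gives
\begin{align}
\Omega_1^{\otimes n}\preceq m\sum_jw_j\,L^{(j)\dagger}Y^{\otimes n}L^{(j)}=L_1^\dagger Y_1L_1\,.
\end{align}
Subadditivity of $x\mapsto x^u$ gives
\begin{align}
\bra{L_1}(\cE^\dagger)^{\otimes n}(Y_1^{1/u})\ket{L_1}^u=m^2\Big(\frac1m\sum_jw_j^{1/u}\lambda_j\Big)^u\le m^2s_1^n\,.
\end{align}
Construct $(L_2,Y_2)$ from $(\Omega_2,s_2)$ in the same way. The matrix $[\Omega_1^{\otimes n},T^{\otimes n},\Omega_2^{\otimes n}]$ is a compression of $[\Omega_1,T,\Omega_2]^{\otimes n}$. It is therefore positive semi-definite, and it stays so when its diagonal blocks are increased to $L_i^\dagger Y_iL_i$. Step 1 yields $\kappa^n|\Tr T|^{2n}\le\mathrm{poly}(n)\,(s_1s_2)^n$. Taking $n$-th roots and letting $n\to\infty$ proves Eq.~\eqref{eq:step2}.

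\emph{Step 3: construction of the maps.} For a Hermitian operator $H$ on $BA'\oplus BA'$ let
\begin{align}
f(H)=\inf\Big\{s_1+s_2+2\sqrt\kappa\,\mathrm{Re}\Tr T\ :\ (\Omega_i,s_i)\in\cC_i,\ [\Omega_1,T,\Omega_2]\succeq H\Big\}\,.
\end{align}
Every $H$ has a feasible point, with $T=0$ and $\Omega_i$ a large multiple of the identity. By Eq.~\eqref{eq:step2} and $s_1+s_2\ge2\sqrt{s_1s_2}$, we have $f(0)=0$. Feasible points for $H$ and $-H$ add up to a feasible point for $0$, so $f(H)>-\infty$. Hence $f$ is real-valued, subadditive and positively homogeneous. By the Hahn--Banach theorem there is a Hermitian
\begin{align}
J=\begin{pmatrix}J_1&C\\C^\dagger&J_2\end{pmatrix}\qquad\text{with}\qquad\Tr[JH]\le f(H)\quad\text{for all }H\,.
\end{align}
We test this inequality on three kinds of $H$.
\begin{itemize}
\item For $H\preceq0$ we have $f(H)\le0$. Hence $J\succeq0$.
\item For $H=[0,T,0]$ we get $\mathrm{Re}\Tr[C^\dagger(1\otimes T)]\le\sqrt\kappa\,\mathrm{Re}\Tr T$ for all $T$. Hence $\Tr_BC=\sqrt\kappa\,1$.
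\item For $H=[\Omega_1,0,0]$ and $H=[0,0,\Omega_2]$ we get $\Tr[J_i\Omega_i]\le s_i$ for all $(\Omega_i,s_i)\in\cC_i$.
\end{itemize}
Write $J=\sum_k\proj{x_k}$ and $\ket{x_k}=(V_k\otimes1)\ket\Gamma\oplus(W_k\otimes1)\ket\Gamma$. Let $\cG_1$ and $\cG_2$ have the Kraus operators $V_k$ and $W_k$. Then $J_i=J_{\cG_i}$, and $\Tr_BC$ is the transpose of $\sum_kW_k^\dagger V_k$. Therefore
\begin{align}\label{eq:sqrtkappa}
\sum_kV_k^\dagger W_k=\sqrt\kappa\,1\,.
\end{align}
By Eq.~\eqref{eq:choi}, the third test says that
\begin{align}\label{eq:operator}
\cG_1^\dagger(X^u)\preceq\big(\cE^\dagger(X)\big)^u\,,\qquad\cG_2^\dagger(X^v)\preceq\big(\cF^\dagger(X)\big)^v\qquad\text{for all $R$ and all $X\succeq0$ on $BR$}\,.
\end{align}

\emph{Step 4: the value of the pair.} We claim that $\tD_p^{\sr}(\cG_1\|\cE)\le0$ and $\tD_q^{\sr}(\cG_2\|\cF)\le0$. For channels, the passage from Eq.~\eqref{eq:operator} to such bounds is one half of \cite[Lemma 3.2]{SS26}. We repeat the argument because our maps need not preserve the trace.

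It suffices to treat $\cG_1$. Applying Eq.~\eqref{eq:operator} to one factor at a time extends it to all tensor powers. Let $\omega$ be a state of $A^nR$, and put $\tau=\cG_1^{\otimes n}(\omega)$ and $\varsigma=\cE^{\otimes n}(\omega)$. By Jensen's inequality,
\begin{align}\label{eq:jensen}
\Tr[\tau^{\otimes k}X^u]\le\big(\Tr[\varsigma^{\otimes k}X]\big)^u\qquad\text{for all $k$ and all $X\succeq0$}\,.
\end{align}
If $u=1$, then $\tau\preceq\varsigma$ and we are done. Let $u<1$. Choosing the projector onto $\ker\varsigma$ shows $\tau\ll\varsigma$. Now let $\tau_k=P_{\varsigma^{\otimes k}}(\tau^{\otimes k})$ and $X=\tau_k^p(\varsigma^{\otimes k})^{-p}$. Since $pu=p-1$, both traces in Eq.~\eqref{eq:jensen} equal $\tQ_p(\tau_k\|\varsigma^{\otimes k})$, which is therefore at most one. The pinching inequality gives $\tQ_p(\tau\|\varsigma)^k\le|\spec(\varsigma^{\otimes k})|^p$. Letting $k\to\infty$ proves the claim.

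By Eq.~\eqref{eq:sqrtkappa} the pair $(\cG_1,\cG_2/\kappa)$ lies in $\cK$. By Eq.~\eqref{eq:scaling} its value is at most $-\frac1v\log\kappa=D^{\mathrm{pure}}_{\alpha,z}(\cE\|\cF)$.
\end{proof}

Theorem \ref{thm:optimal} is the counterpart of the identity $\tD_\alpha^{\am}=\tD_\alpha^{\sr}$ for $\alpha>1$ \cite[Theorem 5.4]{FF21}. Below order one, amortization still equals a regularization, provided that the two maps may receive different pure inputs.

Next we show that the order $q$ in Corollary \ref{cor:dual} cannot be lowered, even with a reference system and an additive constant. For $A_0,A_1\succeq0$ on a qubit, write $\cM[A_0,A_1]$ for the completely positive map $\omega\mapsto\sum_y\Tr[A_y\omega]\proj y$.

\begin{proposition}\label{prop:order}
Let $(\alpha,z)$ be admissible, $\gamma\in[1/2,q)$ and $c>0$. There are qubit channels $\cE,\cF$ with classical outputs, and states $\rho,\sigma$, such that for every order $\alpha'\in(0,\infty]$,
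\begin{align}
D_{\alpha'}\big(\cE(\rho)\big\|\cF(\sigma)\big)>D_{\alpha,z}(\rho\|\sigma)+\tD_\gamma^{\sr}(\cE\|\cF)+c\,.
\end{align}
\end{proposition}

\begin{proof}
By monotonicity we may assume $1<\gamma<q$. For $\eta\in(0,1)$ put $\delta=\eta^{\gamma/(\gamma-1)}$ and $Z=\frac12\diag(\delta,1)$. Let $\rho$ be the pure state with vector $\sqrt\eta\ket0+\sqrt{1-\eta}\ket1$, and let
\begin{align}
\sigma=\proj0\,,\qquad\cE=\cM[\rho,1-\rho]\,,\qquad\cF=\cM[Z,1-Z]\,.
\end{align}
The input divergence is $\frac1v\log\frac1\eta$. Since $\cE(\rho)=\proj0$, the output divergence equals $\log\frac2\delta=1+\frac\gamma{\gamma-1}\log\frac1\eta$ at every order. The assumption $\gamma<q$ means $\frac{\gamma}{\gamma-1}>\frac1v$, so the difference diverges as $\eta\to0$.

It remains to bound the channel term uniformly in $\eta$. Let $\cE'=\cM[2\diag(\eta,1),1]$. By the pinching inequality, $\cE'-\cE$ is completely positive. Both $\cE'$ and $\cF$ measure in the standard basis and then apply a nonnegative matrix, $E'(y|x)$ or $F(y|x)$. For both values of $x$,
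\begin{align}
\sum_yE'(y|x)^\gamma F(y|x)^{1-\gamma}\le2^{2\gamma-1}+2^{\gamma-1}\le2^{2\gamma}\,.
\end{align}
Let $\omega$ be a state of $A^nR$. Replacing $\cE$ by $\cE'$ and keeping the measured string $x^n$ can only increase $\tQ_\gamma$. Given $x^n$, the state of $R$ is the same for both maps. Hence $\tQ_\gamma(\cE^{\otimes n}(\omega)\|\cF^{\otimes n}(\omega))\le2^{2\gamma n}$, and $\tD_\gamma^{\sr}(\cE\|\cF)\le2\gamma/(\gamma-1)$.
\end{proof}

We turn to order one. For rank-one projective measurements $\Lambda^n$, tensor-stable positive trace preserving maps and $\alpha\ge1/2$, \cite[Section III]{BT22} shows that
\begin{align}\label{eq:pre}
\frac1n\tD_\alpha\big(\cE^{\otimes n}(\Lambda^n(\rho^{\otimes n}))\big\|\cF^{\otimes n}(\Lambda^n(\sigma^{\otimes n}))\big)\le\tD_\alpha(\rho\|\sigma)+\tD_\alpha^\infty(\cE\|\cF)\,.
\end{align}
Berta and Tomamichel ask in \cite[Section V]{BT22} whether, at and below order one, suitable measurements make the left side asymptotically at least $\tD_\alpha(\cE(\rho)\|\cF(\sigma))$. For $\alpha\in[1/2,1)$ the answer is negative, by Proposition \ref{prop:order} with $z=\gamma=\alpha$. At order one it is positive. The proof uses the familiar device of grouping eigenvalues before pinching \cite{TH13}, with groups wide enough that $\rho^{\otimes n}$ is hardly disturbed.

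\begin{proposition}\label{prop:one}
Let $\cE,\cF$ be tensor-stable positive trace preserving maps and let $\rho,\sigma$ be states. There are rank-one projective measurements $\Lambda^n$ such that
\begin{align}
\liminf_{n\to\infty}\frac1n\tD_1\big(\cE^{\otimes n}(\Lambda^n(\rho^{\otimes n}))\big\|\cF^{\otimes n}(\Lambda^n(\sigma^{\otimes n}))\big)\ge\tD_1\big(\cE(\rho)\big\|\cF(\sigma)\big)\,.
\end{align}
\end{proposition}

\begin{proof}
Partition $\mathbb R$ into intervals of length $\ell=n^{2/3}$. If $\rho\ll\sigma$, center one of them at $-n\Tr[\rho\log\sigma]$. Let $\{\Pi_j\}$ consist of the corresponding spectral projectors of $-\log\sigma^{\otimes n}$ on the support of $\sigma^{\otimes n}$, together with the projector onto $\ker\sigma^{\otimes n}$. One of these has probability $1-o(1)$ in $\rho^{\otimes n}$. If $\rho\ll\sigma$ it is the centered one, by Chebyshev's inequality, and otherwise it is the kernel projector. By the gentle measurement lemma, $\rho_n=\sum_j\Pi_j\rho^{\otimes n}\Pi_j$ satisfies $\|\rho_n-\rho^{\otimes n}\|_1\to0$.

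Let $\Lambda^n$ measure in an eigenbasis of $\rho_n$ that refines $\{\Pi_j\}$. Then $\Lambda^n(\rho^{\otimes n})=\rho_n$. If $\mu_j$ is the largest eigenvalue of $\sigma^{\otimes n}\Pi_j$, then $\sigma^{\otimes n}\preceq\sum_j\mu_j\Pi_j\preceq2^\ell\sigma^{\otimes n}$. The middle operator is fixed by $\Lambda^n$, so $\Lambda^n(\sigma^{\otimes n})\preceq2^\ell\sigma^{\otimes n}$.

The claim is trivial if its right side vanishes. Otherwise let $0<r<\tD_1(\cE(\rho)\|\cF(\sigma))$. By the quantum Stein lemma \cite{HP91}, there are tests that accept $\cE(\rho)^{\otimes n}$ with probability $1-o(1)$ and $\cF(\sigma)^{\otimes n}$ with probability at most $2^{-nr}$. They accept the two pre-processed outputs with probability $1-o(1)$ and at most $2^{\ell-nr}$, respectively. By data processing, the relative entropy of these outputs is at least $(1-o(1))(nr-\ell)-1$. Dividing by $n$ and increasing $r$ completes the proof.
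\end{proof}

Together with Eq.~\eqref{eq:pre}, this recovers Eq.~\eqref{eq:BT} at $\alpha=1$ for these maps, which for channels is the rule of \cite{FFRS20}. We can now list all sandwiched chain rules, allowing a different order in each term.

\begin{theorem}\label{thm:triples}
Let $\alpha,\beta,\gamma\in[1/2,\infty]$. The inequality
\begin{align}\label{eq:triples}
\tD_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)\le\tD_\beta(\rho\|\sigma)+\tD_\gamma^\infty(\cE\|\cF)
\end{align}
holds for all channels and states if and only if $\alpha\le\min\{\beta,\gamma\}$ and at least one of the following holds:
\begin{align}
\text{(i)}\quad\beta=\infty\,,\qquad\qquad\text{(ii)}\quad\gamma\ge1\ \text{ and }\ \frac1\beta+\frac1\gamma\le2\,.
\end{align}
The same is true with $\tD_\gamma^{\sr}$ in place of $\tD_\gamma^\infty$.
\end{theorem}

\begin{proof}
We prove sufficiency for $\tD_\gamma^\infty$ and necessity for the larger term $\tD_\gamma^{\sr}$.

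In case (i), use $\cF(\sigma)\succeq2^{-\tD_\infty(\rho\|\sigma)}\cF(\rho)$ and $\alpha\le\gamma$. In case (ii) with $\beta\ge1$, use Eq.~\eqref{eq:BT} at the order $\min\{\beta,\gamma\}\ge1$. In case (ii) with $\beta<1$ we have $\gamma\ge\beta/(2\beta-1)$, and we use Eq.~\eqref{eq:intro} at the order $\beta$. Each time, monotonicity in the order gives Eq.~\eqref{eq:triples}.

Conversely, the R\'enyi divergence of two distinct distributions with full support is strictly increasing in the order. Identity channels therefore force $\alpha\le\beta$, and constant channels with $\rho=\sigma$ force $\alpha\le\gamma$. Suppose $\beta<\infty$. Lemma \ref{lem:example} in the appendix forces $\gamma\ge1$. If $\beta\ge1$, then (ii) holds. If $\beta<1$, Proposition \ref{prop:order} for the admissible pair $(\beta,\beta)$ forces $\gamma\ge\beta/(2\beta-1)$, which is (ii).
\end{proof}


\section{Applications}\label{sec:applications}

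Consider an adaptive strategy that distinguishes two channels $\cE,\cF$ with $n$ uses. Let $\epsilon_1$ and $\epsilon_2$ be its error probabilities under $\cE$ and under $\cF$. Iterating the chain rule as in \cite{WBHK20}, and applying data processing to the final test, gives
\begin{align}\label{eq:errors}
\epsilon_1^\alpha+\epsilon_2^{1-\alpha}\ge2^{-n(1-\alpha)D^{\am}_{\alpha,z}(\cE\|\cF)}
\end{align}
for admissible $(\alpha,z)$. To use this one needs an upper bound on $D^{\am}_{\alpha,z}$, which is a supremum over reference systems of unbounded dimension. By Theorem \ref{thm:optimal}, every pair in $\cK$ gives such a bound and the best one is exact.

For $\alpha=z=1/2$ we have $p=q=\infty$ and $\tD_\infty^{\sr}(\cG\|\cF)=\tD_\infty(J_\cG\|J_\cF)$. After rescaling the two maps, Eq.~\eqref{eq:optimal} becomes the semidefinite program
\begin{align}\label{eq:sdp}
2^{-\frac12\tD^{\am}_{1/2}(\cE\|\cF)}=\max\Big\{c\ge0\ :\ \begin{pmatrix}J_\cE&C\\C^\dagger&J_\cF\end{pmatrix}\succeq0,\ \ \Tr_BC=c\,1\Big\}\,.
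\end{align}
The program for the root fidelity of channels has the weaker constraint $\mathrm{Re}\Tr_BC\succeq c\,1$ \cite[Proposition 55]{KW21}. The error bound obtained from a feasible point of Eq.~\eqref{eq:sdp} is essentially that of Yu and Zhou \cite{YZ21}; see also \cite[Appendix A.2]{VN26}.

\begin{corollary}\label{cor:applications}
Let $\cE,\cF$ be channels with Kraus operators $E_i$ and $F_j$, and let $(\alpha,z)$ be admissible.
\begin{enumerate}
\item $D^{\am}_{\alpha,z}(\cE\|\cF)$ is finite if and only if $1\in\mathrm{span}\{E_i^\dagger F_j\}$.
\item If $A=B$ and $\cI$ is the identity channel, then $D^{\am}_{\alpha,z}(\cI\|\cF)=\tD_q^{\sr}(\cI\|\cF)$.
\item For the sandwiched and Petz divergences, that is, for $z=\alpha$ and $z=1$, we have $\lim_{\alpha\uparrow1}D^{\am}_{\alpha,z}(\cE\|\cF)=\tD_1^{\sr}(\cE\|\cF)$.
\end{enumerate}
\end{corollary}

\begin{proof}
1) For $\gamma>1$, we have $\tD_\gamma^{\sr}(\cG\|\cF)<+\infty$ exactly when $J_\cG\ll J_\cF$, that is, when the Kraus operators of $\cG$ lie in the span of those of $\cF$. A pair in $\cK$ of finite value therefore puts $1$ in $\mathrm{span}\{E_i^\dagger F_j\}$. Conversely, if $1=\sum_{ij}c_{ij}E_i^\dagger F_j$, take $V_i=E_i$ and $W_i=\sum_jc_{ij}F_j$.

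2) The pair $(\cI,\cI)$ gives ``$\le$''. Any pair of finite value has $V_k=c_k1$. Then $\cG_1=\lambda\cI$ with $\lambda=\sum_k|c_k|^2$, and $\sum_k\bar c_kW_k=1$. By the Cauchy--Schwarz inequality, $\lambda\cG_2-\cI$ is completely positive. By Eq.~\eqref{eq:scaling}, the first term in Eq.~\eqref{eq:optimal} equals $\frac1v\log\lambda$, and the second is at least $\tD_q^{\sr}(\cI\|\cF)-\frac1v\log\lambda$.

3) Let $\alpha\ge1/2$. On states $\tD_\alpha\le D_{\alpha,1}$, so the choice $\phi=\psi$ in $D^{\mathrm{pure}}_{\alpha,z}$ and the pair $(\cE,\cE)\in\cK$ give
\begin{align}
\tD_\alpha^{\sr}(\cE\|\cF)\le D^{\am}_{\alpha,z}(\cE\|\cF)\le\tD_q^{\sr}(\cE\|\cF)\,.
\end{align}
In both cases $q\downarrow1$ as $\alpha\uparrow1$. By \cite[Theorem 1.1 and Eq.~(3)]{SS26}, $\tD_\gamma^{\sr}(\cE\|\cF)$ tends to $\tD_1^{\sr}(\cE\|\cF)$ as $\gamma\to1$ from either side.
\end{proof}

The condition in the first item is the obstruction to perfect discrimination found by Duan, Feng and Ying \cite{DFY09}. The second item shows that, with a reference system, Corollary \ref{cor:dual} has the optimal constant for the identity against any channel.


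\section{Outlook}\label{sec:outlook}

Several questions remain. Theorem \ref{thm:optimal} uses complete positivity and a reference system, and we have not determined the best constant for a given pair of maps without one. Its right side still contains regularized divergences, except at $\alpha=z=1/2$, and we have not studied the cost of evaluating the minimum. The log-Euclidean limit $z\to\infty$ and infinite-dimensional systems are also not covered. Finally, Eq.~\eqref{eq:errors} is only a converse bound. We make no claim that an adaptive strategy, which starts from the same state under both hypotheses, attains it.


\appendix

The following example completes the proof of Theorem \ref{thm:triples}. It shows that no finite order in the input term compensates for a channel term of order below one.

\begin{lemma}\label{lem:example}
Let $\beta\in[1/2,\infty)$ and $\gamma\in[1/2,1)$. There are qubit channels $\cE,\cF$ with classical outputs, and states $\rho,\sigma$, such that for every $\alpha\in(0,\infty]$,
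\begin{align}
D_\alpha\big(\cE(\rho)\big\|\cF(\sigma)\big)>\tD_\beta(\rho\|\sigma)+\tD_\gamma^{\sr}(\cE\|\cF)\,.
\end{align}
\end{lemma}

\begin{proof}
By monotonicity we may assume $\beta>1$ and $\gamma>1/2$. Let $\chi=\proj+$, where $\ket+=(\ket0+\ket1)/\sqrt2$. For $\mu\in(0,1/2]$ and $\delta\in(0,1)$ take
\begin{align}
\cE=\cM\big[\proj0,\proj1\big]\,,\quad\cF=\cM[\mu\chi,1-\mu\chi]\,,\quad\rho=\proj0\,,\quad\sigma=\delta\chi+(1-\delta)(1-\chi)\,.
\end{align}
The output divergence is $\log\frac1{\mu\delta}$ at every order. With $t=1-1/\beta$, the input divergence is $\frac1t\log\big(\frac12\delta^{-t}+\frac12(1-\delta)^{-t}\big)$. As $\delta\to0$ their difference tends to $\log\frac1\mu+\frac1t$, and $\frac1t>1$. It thus suffices to find a sequence of values of $\mu$ along which
\begin{align}\label{eq:target}
\tD_\gamma^{\sr}(\cE\|\cF)\le\log\frac1\mu+1+o(1)\,.
\end{align}

For $m\ge1$ put $k=m(1+m)^2$, and define $\mu$ by $(2\mu)^{\gamma-1}=k^\gamma m^{\gamma-1}$. The right side is at least one, so $\mu\le1/2$. Let
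\begin{align}
\cE'=\cM[A_0,A_1]=\cM\big[\proj0,\,k\proj1\big]\,,\qquad\cF'=\cM[B_0,B_1]=\cM\big[\chi,\,\tfrac1m1\big]\,.
\end{align}
By data processing it is enough to consider pure inputs $\omega$ on $A^nR$. Put $e=\cE'^{\otimes n}(\omega)$ and $f=\cF'^{\otimes n}(\omega)$. Replacing $1-\mu\chi$ by the smaller operator $\frac121$ can only decrease $\tQ_\gamma$. Comparing the blocks for each outcome string, and using the definition of $\mu$, we obtain
\begin{align}\label{eq:rescale}
\tQ_\gamma\big(\cE^{\otimes n}(\omega)\big\|\cF^{\otimes n}(\omega)\big)\ge\mu^{n(1-\gamma)}\,\tQ_\gamma(e\|f)\,.
\end{align}

The contractions $U_0=\ket0\!\bra+$ and $U_1=\ket1(\bra++m\bra1)/(1+m)$ satisfy
\begin{align}
K:=\sum_yA_y^{1/2}U_yB_y^{1/2}=\sqrt2\,\chi+m\proj1\succeq\lambda1\,,\qquad\lambda=\frac{\det K}{\Tr K}=\frac{m}{\sqrt2\,m+2}\,.
\end{align}
The blocks of $e$ and $f$ for the string $y^n$ are purified by $\bigotimes_iA_{y_i}^{1/2}\ket\omega$ and $\bigotimes_iB_{y_i}^{1/2}\ket\omega$. Uhlmann's theorem with the contraction $\bigotimes_iU_{y_i}$, summed over $y^n$, gives
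\begin{align}
\big\|e^{1/2}f^{1/2}\big\|_1\ge x:=\bra\omega K^{\otimes n}\ket\omega\ge\lambda^n\,.
\end{align}
Moreover $B_0+B_1\preceq cK$ with $c=2^{-1/2}+1/(m\lambda)$, and so $\Tr f\le c^nx$. By H\"older's inequality,
\begin{align}
x\le\big\|e^{1/2}f^{\frac{1-\gamma}{2\gamma}}\big\|_{2\gamma}\,\big\|f^{\frac{2\gamma-1}{2\gamma}}\big\|_{\frac{2\gamma}{2\gamma-1}}\le\tQ_\gamma(e\|f)^{\frac1{2\gamma}}\,(c^nx)^{1-\frac1{2\gamma}}\,.
\end{align}
Hence $\tQ_\gamma(e\|f)\ge x\,c^{n(1-2\gamma)}\ge(\lambda c^{1-2\gamma})^n$. With Eq.~\eqref{eq:rescale} this gives
\begin{align}
\tD_\gamma^{\sr}(\cE\|\cF)\le\log\frac1\mu+\frac1{1-\gamma}\log\frac{c^{2\gamma-1}}\lambda\,.
\end{align}
As $m\to\infty$, both $c$ and $\lambda$ tend to $2^{-1/2}$, so the last term tends to one. This proves Eq.~\eqref{eq:target}.
\end{proof}


\end{document}
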